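\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Positivity of comb-like models with direction-dependent memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The comb model of a spiny dendrite combines normal diffusion along a
backbone with fractional diffusion of order $0<\gamma<1$ along the
fingers. We ask whether these two flux laws still give a non-negative
density when the backbone has an arbitrary transverse profile. We solve
the model for every profile in terms of two random clocks and a wave
operator. For free diffusion along $n$-dimensional backbones, positivity
is preserved if and only if $n\le2$ or the profile is concentrated at one
point. With absorbing ends or a constant drift, only the one-point profile
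preserves positivity. For a uniform backbone of any finite nonzero
thickness with absorbing ends, the survival probability of the lowest
mode, released inside the backbone, changes sign infinitely often. For a
homogeneous medium with any non-degenerate, locally integrable, completely
monotone memory tensor, the free propagator is non-negative in up to three
dimensions, and it need not be in four.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The dendrites of many neurons carry spines, micron-sized side pockets
joined to the shaft by a narrow neck. A molecule that travels along the
shaft is repeatedly detained in them, and in Purkinje and pyramidal cells
an inert dye spreads more slowly than normal diffusion predicts
\cite{san06,san11}. M\'endez and Iomin \cite{MI} described this with a comb
\cite{AB} whose backbone stands for the shaft and whose fingers stand for
the spines. Their first model uses a different flux law in each direction:
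Fick's law along the backbone, which is the line $y=0$, and a fractional
law of order $\gamma$ along the fingers. Its mean square displacement
(MSD) grows as $t^{1-\gamma/2}$. Combs have since been given several
backbones \cite{SIK}, general memory kernels \cite{SIKMC}, and both
together \cite{Tat}. An equation with memory, however, may turn
non-negative initial data into a solution with negative values \cite{Sok}.
This does not happen for subdiffusion with a single exponent, because the
solution is then an average of ordinary diffusion over one random
operational time (see \cite{Kem} for the isotropic fractional equations).
With two flux laws there is no common operational time. The non-negativity
conditions in Refs.~\cite{SIKMC,Tat} are derived from the marginal
densities of $x$ and $y$, and for one infinitely thin backbone the joint
density is also known explicitly \cite{Tat}. Beyond that case there is
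reason to expect trouble. A Fourier transform in $x$ turns Fick's term into
a decay term, and Henry, Langlands and Wearne \cite{HLW} found that adding a
constant decay to the fractional diffusion equation produces negative
solutions. Since no real shaft is infinitely thin, it is natural to ask for
which transverse profiles of the backbone the two flux laws are compatible
with a non-negative density. To our knowledge this question has not been
considered.

We show that the answer depends on the motion along the shaft. For free
diffusion on a line or a plane every profile is admissible, and we give an
exact rule for sampling the particle position. If the motion along the
shaft is transient, as it is with absorbing ends, with a constant drift, or
in three dimensions, the single thin backbone of Ref.~\cite{MI} is the only
admissible profile. We then consider homogeneous media in which the memory
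is a completely monotone tensor. Their free propagator is non-negative in
dimension $d\le3$, and for $d\ge4$ we give a necessary and sufficient
condition. The closest earlier result here is due to Seredy\'nska and
Hanyga \cite{SH}, who proved positivity for $d\le3$ for scalar viscoelastic
waves with one scalar memory kernel. Like them we work with completely
monotone functions, but the memory may now differ from one direction to
another, and its principal axes may change with time.

\section{Model I: Backbone with an arbitrary profile}

Let $P(x,y,t)$ be the particle density and let $0<\gamma<1$. We keep the
fluxes of Ref.~\cite{MI}, in units with $D_y=1$, and replace
$D_x\delta(y)$ by a general profile $m$:
\begin{equation}\label{flux}
J_x=-m(y)\nabla_xP,\qquad
J_y=-\frac{\partial^{1-\gamma}}{\partial t^{1-\gamma}}\Big|_{RL}
\frac{\partial P}{\partial y}.
\end{equation}
The index RL denotes the Riemann--Liouville derivative. The profile is any
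nonzero, locally finite, non-negative measure on $\R$, and
$N\in\{1,2,\dots,\infty\}$ is the number of points in its support. Thus
$N=1$ for the original comb, $N$ is finite for a grid with $N$ backbones,
and $N=\infty$ for a thick shaft or a fractal grid. Conservation of
particles gives
\begin{equation}\label{model}
\frac{\partial P}{\partial t}+m(y)KP-
\frac{\partial^{1-\gamma}}{\partial t^{1-\gamma}}\Big|_{RL}
\frac{\partial^2P}{\partial y^2}=0,\qquad
P(x,y,0)=f(x)\delta(y-y_0),
\end{equation}
with $K=-\Delta_x$. To include boundary conditions and branching, we let
$K\ge0$ be any self-adjoint operator on a space $L^2(\Omega)$ of functions
of $x$ such that $e^{-uK}f\ge0$ whenever $f\ge0$ and $u>0$. The scalar
product in this space is written $(\phi,f)$. We say that the model
\emph{preserves positivity} if $P(\cdot,y,t)\ge0$ for all $y$, $y_0$, $t>0$
and all $0\le f\in L^2(\Omega)$.

Eq.~(\ref{model}) is understood in its time-integrated form and is solved by
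the Laplace transform, denoted by a tilde. By the spectral theorem
$P=p(K,y,t)f$, where for each $\kappa\ge0$
\[
(s+\kappa m-s^{1-\gamma}\partial_y^2)\,\tilde p(\kappa,y,s)=\delta(y-y_0).
\]
Hence
\begin{equation}\label{pG}
\tilde p(\kappa,y,s)=s^{\gamma-1}G(y;s^\gamma,\kappa s^{\gamma-1}),
\end{equation}
where $G(y;\lambda,\mu)$ is the unique solution of
$(\lambda+\mu m-\partial_y^2)G=\delta(y-y_0)$ with finite energy
$\int(G'^2+\lambda G^2)\,dy+\mu\int G^2\,dm$.

We use two standard tools. The first is the Feynman--Kac formula
\cite{FOT,BS}. Let $B$ be the Brownian motion with generator $\partial_y^2$
started at $y_0$, and let
$g_\tau(y)=(4\pi\tau)^{-1/2}e^{-y^2/4\tau}$. Let $A_\tau$ be the integral
against $m$ of the occupation density of $B$ up to time $\tau$, so that
$A_\tau=\int_0^\tau m(B_u)\,du$ when $m$ is a function. Then
\begin{equation}\label{FK}
G(y;\lambda,\mu)=\int_0^\infty e^{-\lambda\tau}g_\tau(y-y_0)\,
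\E_{\tau,y}\big[e^{-\mu A_\tau}\big]\,d\tau>0,
\end{equation}
where $\E_{\tau,y}$ is the average over Brownian bridges with $B_\tau=y$.
The second tool is Bernstein's theorem: a continuous function of $t>0$ whose
Laplace transform converges absolutely for $s>0$ is non-negative if and only
if that transform is completely monotone (CM). Products, positive mixtures
and pointwise limits of CM functions are CM. So is a CM function of a
positive Bernstein function, that is, of a positive function with CM
derivative, such as $s^\beta$ with $0\le\beta\le1$
\cite[Chs.~1 and 3]{SSV}.

The two powers of $s$ in Eq.~(\ref{pG}) suggest two clocks. Let
$\sigma_\beta(\tau,t)$ be the one-sided stable density in $t$ with Laplace
transform $e^{-\tau s^\beta}$, and put, for $\tau,r>0$,
\begin{equation}\label{w}
w_t(\tau,r)=\int_0^t\sigma_\gamma(\tau,t')\,\sigma_{1-\gamma}(r,t-t')\,dt',
\qquad \tilde w_s(\tau,r)=e^{-\tau s^\gamma-rs^{1-\gamma}}.
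\end{equation}
This function is non-negative and scales as
$w_t(\tau,r)=t^{-1}w_1(\tau t^{-\gamma},rt^{\gamma-1})$. Its moments are
therefore powers of $t$, with coefficients fixed by the Laplace transform:
\begin{equation}\label{mom}
\iint\tau^ar^bw_t\,d\tau\,dr=
\frac{\Gamma(1+a)\Gamma(1+b)}{\Gamma(1+\gamma a+(1-\gamma)b)}\,
t^{\gamma a+(1-\gamma)b},\qquad a,b>-1 .
\end{equation}
In particular $w_t$ is a probability density in $(\tau,r)$. The Bessel
function $J_0$ satisfies
\[
s^{\gamma-1}\exp(-\kappa As^{\gamma-1})=
\int_0^\infty e^{-rs^{1-\gamma}}J_0\big(2\sqrt{\kappa Ar}\big)\,dr .
\]
Inserting Eq.~(\ref{FK}) and this identity into Eq.~(\ref{pG}), we find that
$s$ appears only through $\tilde w_s$. The inverse transform is thus
\begin{equation}\label{prep}
p(\kappa,y,t)=\iint w_t(\tau,r)\,g_\tau(y-y_0)\,
\E_{\tau,y}\Big[J_0\big(2\sqrt{\kappa rA_\tau}\big)\Big]\,d\tau\,dr .
\end{equation}
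The integrations may be interchanged because $|J_0|\le1$, so that by
Eq.~(\ref{mom}) the integral converges absolutely, with
\begin{equation}\label{bounds}
|p(\kappa,y,t)|\le\frac{t^{-\gamma/2}}{2\Gamma(1-\gamma/2)},\qquad
\int|p(\kappa,y,t)|\,dy\le1 .
\end{equation}
Dilations are continuous in $L^1$, so $w_t$ and $\tau^{-1/2}w_t$ depend
continuously on $t>0$ in $L^1(d\tau\,dr)$. Hence $p$ and $\int p\,dy$ are
continuous in $t>0$, uniformly in $\kappa$. Replacing $\kappa$ by $K$, we
have proved the following.

\begin{theorem}\label{t1}
For every $\gamma\in(0,1)$, every profile $m$ and every $K$ as above, the
solution of Eq.~(\ref{model}) is
\begin{equation}\label{rep}
P(\cdot,y,t)=\iint w_t(\tau,r)\,g_\tau(y-y_0)\,
\E_{\tau,y}\Big[J_0\big(2\sqrt{rA_\tau}\,\sqrt K\big)f\Big]\,d\tau\,dr .
\end{equation}
\end{theorem}

The operator that acts along the shaft in Eq.~(\ref{rep}) is an average of
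wave propagators,
\begin{equation}\label{wave}
J_0(\rho\sqrt K)=\frac1\pi\int_0^\pi\cos\big(\rho\cos\theta\,\sqrt K\big)\,
d\theta .
\end{equation}
For $K=-\Delta$ on the plane it is the mean over a circle of radius $\rho$,
because $J_0(\rho|k|)$ is the Fourier transform of the uniform law on that
circle. On the line it is the mean of $f(x+\rho\cos\theta)$ over $\theta$.
On an interval with sealed (Neumann) ends the same holds for the even
periodic extension of $f$. In these three cases Eq.~(\ref{rep}) gives
$P\ge0$ for every profile.

It also gives a sampling rule. Draw independently a point $X_0$ with
probability density $f$, a pair $(\tau,r)$ with density $w_t$, a path $B$,
and a uniform angle $\theta$. On the line, $P(x,y,t)$ is the joint density
of
\begin{equation}\label{sample}
X=X_0+2\sqrt{rA_\tau}\cos\theta,\qquad Y=B_\tau .
\end{equation}
As a check, take $m=\delta$ and $y_0=0$. The mean of $A_\tau$ at fixed $\tau$
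is $\sqrt{\tau/\pi}$, and Eq.~(\ref{mom}) gives the MSD
$2\E[rA_\tau]=t^{1-\gamma/2}/\Gamma(2-\gamma/2)$, as in Ref.~\cite{SIKMC}.
The exponent is the sum of $\gamma/2$, from $A_\tau$, and $1-\gamma$, from
the second clock. That clock speeds up as the fingers slow down, which
accounts for the growth of the exponent with decreasing $\gamma$ remarked on
in Ref.~\cite{MI}.

A single backbone is non-negative for a different reason, which works for
every $K$. For $m=m_0\delta$ and $\ell=|y|+|y_0|$, the Green function is
\cite{Tat}
\[
G=\frac{e^{-\sqrt\lambda|y-y_0|}-e^{-\sqrt\lambda\,\ell}}{2\sqrt\lambda}
+\frac{e^{-\sqrt\lambda\,\ell}}{2\sqrt\lambda+\mu m_0}.
\]
Substitution in Eq.~(\ref{pG}) yields
\begin{equation}\label{one}
\tilde P=\frac f2\int_{|y-y_0|}^{\ell}s^{\gamma-1}e^{-us^{\gamma/2}}du
+\int_0^\infty e^{-\ell s^{\gamma/2}-2us^{1-\gamma/2}}\,e^{-um_0K}f\,du .
\end{equation}
If $\phi,f\ge0$, then $(\phi,\tilde P)$ is a positive mixture of CM
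functions, so $P\ge0$.

We now show that this property is lost with a second backbone. Call $K$
\emph{transient} if there is a nonzero $f\ge0$ in $L^2(\Omega)$ with
\begin{equation}\label{trans}
\int_0^\infty(f,e^{-uK}f)\,du=\int\frac{\nu(d\kappa)}{\kappa}<\infty ,
\end{equation}
where $\nu$ is the spectral measure of $f$. For $-\Delta$ on $\R^n$ with
$n\ge3$ this holds for all $f\in L^1\cap L^2$, since $|k|^{-2}$ is locally
integrable. It holds for all $f$ if $K\ge\kappa_1>0$. Examples of the latter
are an interval with absorbing ends, first-order degradation in the shaft,
and a constant drift $V\ne0$ on the line. In the last case
$K=-\partial_x^2+V\partial_x$ is self-adjoint in $L^2(e^{-Vx}dx)$ and
$\kappa_1=V^2/4$.

Suppose that at least $j\ge1$ points of the support of $m$ lie strictly
between $y$ and $y_0$. It is shown in the Appendix that
\begin{equation}\label{screen}
G(y;\lambda,\mu)\le C_j\,\mu^{-j}\qquad\mbox{for all }\lambda,\mu>0,
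\end{equation}
with $C_j$ independent of $\lambda$ and $\mu$. If $N\ge2$ we can choose $y_0$
so that $j=2$ is allowed for all $y$ in a half-line. Take $f$ as in
Eq.~(\ref{trans}) and put $F(t)=(f,P(\cdot,y,t))$. By Eq.~(\ref{pG}),
\begin{equation}\label{Ft}
\tilde F(s)=\int\Big[\mu\,G(y;s^\gamma,\mu)\Big]_{\mu=\kappa s^{\gamma-1}}
\frac{\nu(d\kappa)}{\kappa}>0 .
\end{equation}
The bracket is at most $\min(C_1,C_2/\mu)$, and $\mu\to\infty$ as $s\to0$.
By dominated convergence, $\tilde F(s)\to0$ as $s\to0$. If $F$ were
non-negative, $\tilde F$ would be non-increasing, and this is impossible for
a positive function that tends to zero at the origin. So $F$, and with it
$P$, takes negative values. Together with Eqs.~(\ref{rep}) and (\ref{one}),
this proves our main result.

\begin{theorem}\label{t2}
Let $0<\gamma<1$.
\begin{enumerate}
\item[(i)] If $N=1$, the model preserves positivity for every $K$.
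\item[(ii)] If $K=-\Delta$ on $\R$, on $\R^2$, or on an interval with sealed
ends, it preserves positivity for every profile $m$.
\item[(iii)] If $K$ is transient and $N\ge2$, it does not preserve
positivity.
\end{enumerate}
In particular, for $K=-\Delta$ on $\R^n$ positivity is preserved if and only
if $n\le2$ or $N=1$.
\end{theorem}

The same estimate forces oscillations. Let $F$ be locally integrable on
$[0,\infty)$, and bounded and of one sign for large $t$. We prove in the
Appendix that if $\tilde F(s)=\sum_{i=0}^{I}c_i(-s)^i/i!+o(s^I)$ as $s\to0$,
then
\begin{equation}\label{momF}
\int_0^\infty t^iF(t)\,dt=c_i,\qquad 0\le i\le I,
\end{equation}
and these integrals converge absolutely. Now let $K\ge\kappa_1>0$, and
suppose that at least $j\ge2$ support points separate $y$ from $y_0$.
Eqs.~(\ref{screen}) and (\ref{Ft}) give
$\tilde F(s)=O(s^{(j-1)(1-\gamma)})$. If $F$ had exactly
$I<(j-1)(1-\gamma)$ sign changes, its moments up to order $I$ would vanish
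by Eq.~(\ref{momF}). There would also be a polynomial $\Pi$ of degree $I$
with $\Pi F\ge0$. Then $\int\Pi F\,dt=0$ would force $F=0$, contrary to
$\tilde F>0$.

One might hope that the oscillations disappear on integrating over the
transverse coordinate, which is usually not observed. To test this, consider
a shaft with $m=D>0$ for $|y|<h$ and $m=0$ elsewhere, and with absorbing
ends at $x=0$ and $x=L$. Release the particles at $|y_0|<h$ in the lowest
mode $f=(\pi/2L)\sin(\pi x/L)$, and put $\omega=D\pi^2/L^2$. The survival
probability $S(t)=\iint P\,dx\,dy$ is continuous, and $|S|\le1$ by
Eq.~(\ref{bounds}). Integration by parts shows that $\tilde S(s)=\psi(y_0)$,
where $\psi$ is the bounded $C^1$ solution of
\[
(s+\omega\mathbf 1_{|y|<h})\psi-s^{1-\gamma}\psi''=1 .
\]
Inside the shaft $\psi=(s+\omega)^{-1}+C\cosh qy$, with
$q=\sqrt{(s+\omega)s^{\gamma-1}}$. Outside it
$\psi=s^{-1}-C'e^{-s^{\gamma/2}|y|}$. Matching $\psi$ and $\psi'$ at $y=h$
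gives
\begin{equation}\label{surv}
\tilde S(s)=\frac1{s+\omega}+\frac{\omega}{s(s+\omega)}\,
\frac{\cosh qy_0}{\cosh qh+\sqrt{1+\omega/s}\,\sinh qh}.
\end{equation}
The last term is strictly positive and at most $2s^{-1}e^{-q(h-|y_0|)}$.
Since $q\ge\sqrt\omega\,s^{-(1-\gamma)/2}$, it vanishes faster than every
power of $s$ as $s\to0$. Suppose that $S$ has one sign for $t>T$. Then
Eq.~(\ref{momF}) gives $\int_0^\infty t^iS\,dt=i!\,\omega^{-i-1}$ for all
$i$, and so
\[
\int_T^\infty t^i|S|\,dt\le i!\,\omega^{-i-1}+T^{i+1}.
\]
Summing the exponential series, we see that $e^{\varepsilon t}S$ is
integrable for $0<\varepsilon<\omega$. Thus $\tilde S$ is analytic at $s=0$
and equals its Taylor series, which is that of $(s+\omega)^{-1}$. This
contradicts the strict positivity of the last term in Eq.~(\ref{surv}). We
have obtained two statements on oscillation.

\begin{theorem}\label{t3}
Let $0<\gamma<1$.
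\begin{enumerate}
\item[(i)] Let $K\ge\kappa_1>0$, let $f\ge0$ be nonzero, and let at least
$j\ge2$ support points of $m$ lie strictly between $y$ and $y_0$. Then
$(f,P(\cdot,y,t))$ changes sign at least $(j-1)(1-\gamma)$ times on $t>0$.
\item[(ii)] For a uniform shaft of any thickness $0<2h<\infty$ with absorbing
ends, and particles released in the lowest mode at $|y_0|<h$, the survival
probability takes both signs at arbitrarily late times.
\end{enumerate}
\end{theorem}

Theorem~\ref{t2} does not cover a finite branched dendrite with sealed ends,
where the motion is recurrent. To treat it we show that the wave operator
can be recovered from the solution. Suppose that
$\chi(\rho)=(\phi,J_0(\rho\sqrt K)f)$ is negative at some $\rho_0>0$ for some
$\phi,f\ge0$. The function $\chi$ is bounded and continuous. For a constant
profile $m=c$ we have $A_\tau=c\tau$, and with $y_0=0$ and $y>0$
Eq.~(\ref{rep}) reads
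\[
(\phi,P(\cdot,y,1))=\iint w_1(\tau,r)\,g_\tau(y)\,
\chi\big(2\sqrt{cr\tau}\big)\,d\tau\,dr .
\]
As $\gamma\to0$, Eq.~(\ref{mom}) shows that the moments of $\tau$ tend to
those of a unit exponential variable and that the moments of $r$ tend to
$1$. Hence $\tau$ converges in law and $r\to1$ in probability. The factor
multiplying $w_1$ is bounded and continuous, so
\begin{equation}\label{lim}
\lim_{\gamma\to0}(\phi,P(\cdot,y,1))=
\int_0^\infty e^{-\tau}g_\tau(y)\,\chi\big(2\sqrt{c\tau}\big)\,d\tau .
\end{equation}
The probability density $2e^{y-\tau}g_\tau(y)$ in $\tau$ has Laplace
transform $(1+\lambda)^{-1/2}e^{-y(\sqrt{1+\lambda}-1)}$. On replacing
$\lambda$ by $2\lambda/y$ this tends to $e^{-\lambda}$ as $y\to\infty$, so
$2\tau/y\to1$ in probability. With $c=\rho_0^2/(2y)$, the right side of
Eq.~(\ref{lim}) multiplied by $2e^y$ therefore tends to $\chi(\rho_0)<0$.
Fixing a large $y$, we conclude that $m=c$ violates positivity for all small
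$\gamma$. For each such $\gamma$ the same holds for
$m=c\mathbf 1_{|y|<h}$ with $h$ large, by dominated convergence, since
$A_\tau=c\tau$ on the paths that stay in $(-h,h)$.

A branch point makes $\chi$ negative. Let $K=-\partial_x^2$ on a finite tree,
with continuity and zero total outgoing derivative at the vertices. Consider
a vertex at which $b\ge3$ edges meet, choose $\rho$ so that they are all
longer than $2\rho$, and let $x>0$ be the distance from the vertex along one
of them. For $f$ supported in $0<x<\rho$ on this edge and for times up to
$\rho$, the wave on the edge is given by d'Alembert's formula with the
extension $f(-x)=(2/b-1)f(x)$. By Eq.~(\ref{wave}), the kernel of
$J_0(\rho\sqrt K)$ for $0<x,x'<\rho/2$ is
\begin{equation}\label{branch}
\frac1\pi\left[\frac{1}{\sqrt{\rho^2-(x-x')^2}}
-\frac{1-2/b}{\sqrt{\rho^2-(x+x')^2}}\right].
\end{equation}
It is negative when $x$ and $x'$ are both close to $\rho/2$. Combining these
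facts with Theorem~\ref{t1} gives the following criterion.

\begin{theorem}\label{t4}
For a given $K$, the model preserves positivity for all $\gamma\in(0,1)$ and
all profiles if and only if $J_0(\rho\sqrt K)f\ge0$ for all $\rho>0$ and
$f\ge0$. On any finite tree with sealed ends and at least one branch point,
for every sufficiently small $\gamma$ there is a uniform shaft of finite
thickness for which positivity fails.
\end{theorem}

\section{Model II: Space-filling fingers with a memory tensor}

When $m$ is constant, the backbones fill space and Eq.~(\ref{model})
describes a homogeneous medium with two kinds of memory. We now allow any
finite number of families of fingers, parallel to vectors $v_j$ that span
$\R^d$, each family with its own exponent $\gamma_j\in(0,1]$:
\begin{equation}\label{multi}
\frac{\partial P}{\partial t}=\sum_j
\frac{\partial^{1-\gamma_j}}{\partial t^{1-\gamma_j}}\Big|_{RL}
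(v_j\cdot\nabla)^2P,\qquad P(x,0)=\delta(x).
\end{equation}
Here $x\in\R^d$ collects all the coordinates. More generally, we take the
flux
\begin{equation}\label{tensor}
\mathbf J=-\frac{\partial}{\partial t}\int_0^tM(t-t')\nabla P(x,t')\,dt',
\qquad M(t)=\int_{[0,\infty)}e^{-ut}\,\Sigma(du),
\end{equation}
where $\Sigma$ is a measure with values in the real symmetric positive
semidefinite matrices. We call this completely monotone tensor
\emph{admissible} if it is locally integrable on $[0,\infty)$ and positive
definite for $t>0$. Eq.~(\ref{multi}) corresponds to the admissible tensor
$M=\sum_jv_jv_j^{T}t^{\gamma_j-1}/\Gamma(\gamma_j)$. The matrices $M(t)$ at
different times need not commute. We write
\[
\mathsf D(s)=s\tilde M(s)=\int\frac{s}{s+u}\,\Sigma(du),
\]
so that $\xi\cdot\mathsf D(s)\xi$ is a Bernstein function for each real
vector $\xi\ne0$.

The Fourier transform of $P$ obeys the Volterra equation
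\[
\hat P(k,t)+\int_0^tk\cdot M(t-t')k\;\hat P(k,t')\,dt'=1 .
\]
Its iteration series converges locally uniformly, so $\hat P$ is continuous
in $(k,t)$. Its Laplace transform $1/(s+k\cdot\mathsf D(s)k)$ is CM. Hence
$\hat P\ge0$, and the equation then gives $\hat P\le1$. Thus $P(\cdot,t)$ is
a tempered distribution that depends continuously on $t$. If it is
non-negative it is a probability measure, because $\hat P(0,t)=1$.

To invert the Fourier transform, write $1/(s+k\cdot\mathsf Dk)$ as
$\int_0^\infty e^{-a(s+k\cdot\mathsf Dk)}da$ and put
$Q_x(s)=x\cdot\mathsf D(s)^{-1}x$. The Gaussian integral over $k$ and the
substitution $a=uQ_x$ give, for $x\neq0$,
\begin{equation}\label{factor}
\tilde P(x,s)=W_x(s)\int_0^\infty(4\pi u)^{-d/2}e^{-1/(4u)}\,
e^{-usQ_x(s)}\,du,
\qquad W_x(s)=\frac{Q_x(s)^{1-d/2}}{\sqrt{\det\mathsf D(s)}} .
\end{equation}
The distribution $\tilde P(\cdot,s)$ is an integrable function, continuous
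away from the origin. Applying Bernstein's theorem to its integrals against
non-negative test functions, we see that $P\ge0$ for all $t>0$ if and only if
$\tilde P(x,\cdot)$ is CM for every $x\ne0$.

The integral in Eq.~(\ref{factor}) is always CM. It suffices to check that
$sQ_x(s)=x\cdot\tilde M(s)^{-1}x$ is a Bernstein function. This is a known
property of matrix Stieltjes functions \cite{Han}, and the proof is short.
For ${\rm Im}\,s>0$ the matrix
\[
{\rm Im}\,\tilde M(s)=-{\rm Im}\,s\int|s+u|^{-2}\,\Sigma(du)
\]
is negative definite. So $\tilde M(s)$ is invertible, and with
$z=\tilde M(s)^{-1}x$ we have
${\rm Im}\,[sQ_x(s)]=-z^*({\rm Im}\,\tilde M)z>0$. Thus $sQ_x$ is analytic off
$(-\infty,0]$, is positive for $s>0$, and maps the upper half-plane into
itself. Every such function is a Bernstein function \cite[Thm.~6.2]{SSV}.

It follows that $P\ge0$ whenever all the prefactors $W_x$ are CM. For
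$d\ge3$ the converse also holds, since by monotone convergence
\[
\lim_{\varepsilon\to0}\varepsilon^{d-2}\tilde P(\varepsilon x,s)=
W_x(s)\int_0^\infty(4\pi u)^{-d/2}e^{-1/(4u)}\,du ,
\]
and the last integral is a finite positive constant.

In three dimensions the prefactor has a special form. Cramer's rule, in an
orthonormal basis that contains $x/|x|$, gives
$Q_x\det\mathsf D=|x|^2\det\mathsf D_\perp$, where $\mathsf D_\perp$ is the
restriction of the quadratic form $\mathsf D$ to the plane $x^\perp$. We now
use the classical device of writing an inverse power of a determinant as a
Gaussian integral (see \cite{SS} for its role in complete monotonicity):
\begin{equation}\label{gauss}
W_x(s)=\frac{1}{|x|\sqrt{\det\mathsf D_\perp(s)}}=
\frac1{\pi|x|}\int_{x^\perp}e^{-\xi\cdot\mathsf D(s)\xi}\,d^2\xi .
\end{equation}
This is a positive mixture of CM functions, so $P\ge0$ for $d=3$. For $d=1$
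or $2$, enlarge $M$ by an identity block to a $3\times3$ tensor. The original
propagator is a marginal of the enlarged one and is also non-negative.

Finally, suppose that $d\ge3$ and that the $v_j$ in Eq.~(\ref{multi}) form a
basis. A linear change of variables makes them the coordinate vectors. With
$\beta_j=1-\gamma_j$ and $\beta=\max_j\beta_j$ we then have
$\mathsf D={\rm diag}(s^{\beta_j})$ and
\begin{equation}\label{power}
W_x(s)=s^{[(d-2)\beta-\sum_j\beta_j]/2}
\Big(\sum_jx_j^2s^{\beta-\beta_j}\Big)^{1-d/2}.
\end{equation}
The second factor is a negative power of a Bernstein function, hence CM. It
is constant in $s$ when $x$ lies on an axis with $\beta_j=\beta$. So all the
$W_x$ are CM exactly when the exponent of the first factor is not positive.
This completes the proof of our last result.

\begin{theorem}\label{t5}
Let $P$ be the propagator on $\R^d$ for an admissible memory tensor.
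\begin{enumerate}
\item[(i)] If $d\le3$, then $P(\cdot,t)$ is a probability measure for every
$t>0$.
\item[(ii)] If $d\ge4$, the same holds if and only if $W_x$ is completely
monotone for every $x\ne0$.
\item[(iii)] For Eq.~(\ref{multi}) with $v_1,\dots,v_d$ a basis of $\R^d$, it
holds if and only if
\begin{equation}\label{crit}
\sum_{j=1}^d(1-\gamma_j)\ge(d-2)\max_j(1-\gamma_j).
\end{equation}
\end{enumerate}
\end{theorem}

For one fractional direction and $n$ normal ones, Eq.~(\ref{crit}) reads
$n\le2$, in agreement with Theorem~\ref{t2}. In particular positivity can
fail for $d=4$. The projection of $P$ on a subspace is the propagator of the
restricted tensor. By part (i), every marginal of dimension at most three is
therefore non-negative, even when $P$ is not.

\section{Discussion}

Our results support the use of the fluxes (\ref{flux}) for the spread of an
inert tracer along an unbranched dendrite that is infinite or has sealed
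ends. There the density is non-negative for every cross-section, and on the
infinite line Eq.~(\ref{sample}) produces exact samples of it. The
infinitely thin backbone of Ref.~\cite{MI} remains valid when absorption,
drift or branching is added, but it is the only profile with this property.
For example, with $m=D_x\delta$, $y_0=0$ and absorbing ends, Eq.~(\ref{one})
gives for the lowest mode the positive Mittag-Leffler law
\[
S(t)=E_{1-\gamma/2}\Big(-\frac{D_x\pi^2}{2L^2}\,t^{1-\gamma/2}\Big).
\]
By Theorem~\ref{t3}, spreading the same total weight $D_x$ uniformly over
$|y|<h$ makes $S$ change sign infinitely often, however small $h$ is. This is
a statement about the fluxes (\ref{flux}), in which the fractional law acts
across the shaft as well. It does not concern models that use Fick's law in
both directions inside the shaft.

The positive results extend to a backbone with its own exponent
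$\alpha\in(\gamma,1)$, as in Ref.~\cite{Tat}. This change replaces $m$ by
$s^{1-\alpha}m$ in Laplace space. The solution becomes
$s^{\alpha-1}\tilde P_{\gamma/\alpha}(s^\alpha)$, where $P_{\gamma/\alpha}$
solves Eq.~(\ref{model}) with exponent $\gamma/\alpha$. Since
$s^{\alpha-1}e^{-us^\alpha}$ is CM, parts (i) and (ii) of Theorem~\ref{t2}
carry over, including the case of fractal profiles. We have not classified
the profiles for $\alpha<1$ with absorbing ends. Nor have we determined the
full range of $\gamma$ in which a branch point can destroy positivity.

We close with an interpretation of the sign changes. The fractional flux at
a point is computed from the past density at that point, which includes
particles that have since left along $x$. The same inconsistency is known in
reaction--subdiffusion theory, where it is removed by putting the loss term
inside the memory \cite{HLW,SSS}. Eq.~(\ref{screen}) shows when it matters on
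a comb. For a mode $\kappa>0$ at long times, each thin backbone that is
crossed contributes a factor $s^{1-\gamma}$, that is, a fractional time
derivative. The prefactor $s^{\gamma-1}$ in Eq.~(\ref{pG}) cancels exactly
one of these factors. After two crossings a derivative remains, and every
such mode changes sign. Under the transience condition (\ref{trans}) the sum
over modes inherits the sign change. For free diffusion on a line or a plane
that condition fails because of the modes near $\kappa=0$, and
Eq.~(\ref{rep}) shows that the sign-changing modes then add up to a
non-negative density.

\section*{Appendix. Derivation of Eqs.~(\ref{screen}) and (\ref{momF})}

For Eq.~(\ref{screen}) we may assume $y<y_0$, and we write $G(z)$ for
$G(z;\lambda,\mu)$. On either side of $y_0$ we have
$G''=(\lambda+\mu m)G\ge0$, and finite energy implies that $G\to0$ at
infinity. By convexity $G$ increases on $(-\infty,y_0]$, decreases on
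$[y_0,\infty)$, and has $G'\to0$ at infinity. Integrating the equation over
the whole line, and over $(-\infty,z)$, gives
\[
\mu\int G\,dm\le1,\qquad
G'(z)\ge\mu\int_{(-\infty,z)}G\,dm\quad\mbox{for almost every }z<y_0 .
\]
Surround the $j$ support points by disjoint intervals
$[a_i,b_i]\subset(y,y_0)$, numbered from left to right, with masses
$m_i=m([a_i,b_i])>0$. Integrating the second inequality over
$(b_i,a_{i+1})$, and applying the first to the last interval, we obtain
\[
G(a_{i+1})\ge\mu m_i(a_{i+1}-b_i)\,G(a_i)\quad(i<j),\qquad
\mu m_jG(a_j)\le1 .
\]
Since $G(y)\le G(a_1)$, Eq.~(\ref{screen}) follows with
\[
C_j^{-1}=\prod_{i=1}^jm_i\;\prod_{i=1}^{j-1}(a_{i+1}-b_i).
\]

For Eq.~(\ref{momF}) we use induction on $i$. Put $R_0(z)=e^{-z}$ and
$R_i(z)=i\int_0^1(1-u)^{i-1}e^{-uz}du$ for $i\ge1$. If Eq.~(\ref{momF}) holds
for all orders below $i$, Taylor's formula for $e^{-st}$ gives
\[
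\frac{i!}{(-s)^i}\Big[\tilde F(s)-\sum_{l<i}c_l\frac{(-s)^l}{l!}\Big]
=\int_0^\infty t^iR_i(st)F(t)\,dt .
\]
As $s\downarrow0$ the left side tends to $c_i$, and $R_i(st)$ increases to
$1$. Choose $T$ so that $F$ has one sign for $t>T$. Dominated convergence on
$(0,T)$ and monotone convergence on $(T,\infty)$ show that $t^iF$ is
integrable and that its integral is $c_i$.

\begin{thebibliography}{99}

\bibitem{san06} F. Santamaria, S. Wils, E. De Schutter, G.J. Augustine,
Anomalous diffusion in Purkinje cell dendrites caused by spines,
Neuron 52 (2006) 635.

\bibitem{san11} F. Santamaria, S. Wils, E. De Schutter, G.J. Augustine,
The diffusional properties of dendrites depend on the density of dendritic
spines, Eur. J. Neurosci. 34 (2011) 561.

\bibitem{MI} V. M\'endez, A. Iomin, Comb-like models for transport along
spiny dendrites, Chaos Solitons Fractals 53 (2013) 46; arXiv:1305.1420.

\bibitem{AB} V.E. Arkhincheev, E.M. Baskin, Anomalous diffusion and drift in
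a comb model of percolation clusters, Sov. Phys. JETP 73 (1991) 161.

\bibitem{SIK} T. Sandev, A. Iomin, H. Kantz, Fractional diffusion on a
fractal grid comb, Phys. Rev. E 91 (2015) 032108; arXiv:1410.5984.

\bibitem{SIKMC} T. Sandev, A. Iomin, H. Kantz, R. Metzler, A. Chechkin,
Comb model with slow and ultraslow diffusion, Math. Model. Nat. Phenom. 11
(2016) 18; arXiv:1512.07781.

\bibitem{Tat} A.A. Tateishi, H.V. Ribeiro, T. Sandev, I. Petreska, E.K.
Lenzi, Quenched and annealed disorder mechanisms in comb models with
fractional operators, Phys. Rev. E 101 (2020) 022135; arXiv:2002.05433.

\bibitem{Sok} I.M. Sokolov, Solutions of a class of non-Markovian
Fokker--Planck equations, Phys. Rev. E 66 (2002) 041101.

\bibitem{Kem} J. Kemppainen, Positivity of the fundamental solution for
fractional diffusion and wave equations, arXiv:1906.04779.

\bibitem{HLW} B.I. Henry, T.A.M. Langlands, S.L. Wearne, Anomalous diffusion
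with linear reaction dynamics: from continuous time random walks to
fractional reaction-diffusion equations, Phys. Rev. E 74 (2006) 031116.

\bibitem{SH} M. Seredy\'nska, A. Hanyga, Positive solutions of viscoelastic
problems, arXiv:0906.1893.

\bibitem{FOT} M. Fukushima, Y. Oshima, M. Takeda, Dirichlet Forms and
Symmetric Markov Processes, 2nd ed., De Gruyter, Berlin, 2011, Sec.~6.1.

\bibitem{BS} A.N. Borodin, P. Salminen, Handbook of Brownian Motion: Facts
and Formulae, 2nd ed., Birkh\"auser, Basel, 2002.

\bibitem{SSV} R.L. Schilling, R. Song, Z. Vondra\v cek, Bernstein Functions:
Theory and Applications, 2nd ed., De Gruyter, Berlin, 2012.

\bibitem{Han} A. Hanyga, Wave propagation in anisotropic viscoelasticity,
J. Elasticity 122 (2016) 231; arXiv:1405.5724.

\bibitem{SS} A.D. Scott, A.D. Sokal, Complete monotonicity for inverse powers
of some combinatorially defined polynomials, Acta Math. 213 (2014) 323.

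\bibitem{SSS} I.M. Sokolov, M.G.W. Schmidt, F. Sagu\'es,
Reaction-subdiffusion equations, Phys. Rev. E 73 (2006) 031102.

\end{thebibliography}

\end{document}
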